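# The Optimal Depth of Lipschitz Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deep a neural network must be for the product of its spectral norms to come within a factor $1+\eta$ of the Lipschitz constant of its target. On data of intrinsic dimension $d$, with unrestricted width and error $\eta^2$, the optimal exponent of $1/\eta$ is $1+d/4$ for MaxMin, spline and residual networks. It is $2+d/2$ for ReLU networks. The upper bounds come from building an integral layer, discretizing it exactly and spreading its action over many layers. The lower bounds hold at every width and allow each neuron its own activation. As a consequence, 1-Lipschitz MaxMin networks reach error $\varepsilon$ with depth $\tilde O(\varepsilon^{-(1+d/4)})$, which improves the known bound $O(\varepsilon^{-(d+2)})$.

**Keywords:** Lipschitz neural networks, Continuous neural networks, Depth, Nonnegative factorization

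## 1. Introduction

The standard way to certify the Lipschitz constant of a neural network (NN) is to multiply the spectral norms of its layers (Miyato et al., 2018). Such certificates are used for adversarial robustness, Wasserstein estimation and inverse problems.

Anil et al. (2019) showed that, under unit spectral norms, a scalar NN with monotone activations and unit gradient norm almost everywhere must be linear. They introduced GroupSort activations, of which MaxMin is the simplest, and asked whether these NNs approximate every Euclidean 1-Lipschitz function. Spline activations (Neumayer et al., 2023) and nonexpansive residual layers (Meunier et al., 2022) were proposed for the same purpose.

Universality has recently been proved. Goujon (2026) obtained it for ReLU NNs, and Murari et al. (2026) for ReLU, MaxMin, spline and residual NNs. The latter work also gives depth $O(\varepsilon^{-(d+2)})$ for MaxMin and residual NNs on bounded subsets of $\mathbb R^d$, as reported in (Depth Bounds, 2027), which studies depth and obstructions to exact representation. Two quantitative questions remain: what depth is really needed, and how much depth does sorting save over ReLU? To our knowledge, the optimal exponents were not known for either class.

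A separate line of work replaces the neurons of a layer by a continuum (Le Roux and Bengio, 2007), or the layers by a continuum (Chen et al., 2018). Prieur, Lazar and Robu (2025) combine the two limits in their DiPaNet representation and recover finite NNs by discretizing first one index and then the other.

Our construction for the depth problem resembles that scheme. A single integral layer is designed to remove from each pair of inputs the distance that the target requires. Its action is spread along a continuous depth variable, and both indices are then discretized without error. Matching lower bounds give the optimal exponents when the certificate may exceed the Lipschitz constant by a factor $1+\eta$. In particular, the optimal depth for ReLU is essentially the square of the one for MaxMin. When the certificate must equal one, we obtain the exact coefficient of $d$ in the exponent, but not the additive constant.

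Several tools are borrowed. The path in Section 3 is the leapfrog motion of Alexander (1985). Following it with a small reusable auxiliary state is an idea from quantum query algorithms (Belovs and Yolcu, 2023), where a similar quadratic penalty for lossy steps is known (Lin and Lin, 2016). The integral layer uses chaining, well-separated pairs (Callahan and Kosaraju, 1995), blending interpolation (Gordon, 1971) and the tensor trick of Krivine (1977). The lower bounds follow the corruption method (Razborov, 1992), as applied to nonnegative factorizations by Braun et al. (2015).

Section 2 constructs the integral layer and Section 3 turns it into a deep NN. Section 4 gives the lower bounds and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Continuous Width Lipschitz Networks

### 2.1 LipNet

Vector norms are Euclidean and matrix norms are spectral. A *LipNet* of depth $\ell$ and *budget* $B$ is a map $F:\mathbb R^p\to\mathbb R^q$ of the form

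$$
Z_0=x,\qquad Z_i=\sigma_i(W_iZ_{i-1}+b_i)\quad(1\le i\le\ell),\qquad F(x)=PZ_\ell+c, \tag{1}
$$

with $\|W_i\|\le1$ and $\|P\|\le B$. The widths are arbitrary. Each $\sigma_i$ acts componentwise through 1-Lipschitz functions, which may differ from neuron to neuron. Any NN with such activations whose product of norms is at most $B$ takes this form after rescaling.

The LipNet is *monotone* if all its activations are nondecreasing. Its *error* for a target $f:K\to\mathbb R^q$ is $\sup_K|F-f|$.

**Remark 1.** In rotated coordinates, MaxMin is $(a,b)\mapsto(a,|b|)$. The residual layer $z-2W^\top\mathrm{ReLU}(Wz+b)$, with $\|W\|\le1$, equals $V^\top\sigma(Vz+(b,0))-W^\top b$. Here $V=[W;(I-W^\top W)^{1/2}]$ and $\sigma=(-|\cdot|,\mathrm{id})$. Thus MaxMin, spline and residual NNs with nonexpansive affine maps between layers are LipNets of the same depth. Each of these classes also contains the LipNets with activation $|\cdot|$.

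**Definition 1.** Let $A\ge1$ and $d>0$. A set $K\subset\mathbb R^p$ of diameter at most one is an *$(A,d)$-set* if, for all $0<r\le R$, every $r$-separated subset of $K$ of diameter at most $R$ has at most $A(R/r)^d$ points.

This is the condition that defines the Assouad dimension. Up to scaling, it holds for bounded subsets of $\mathbb R^d$ and for compact $d$-dimensional submanifolds.

### 2.2 The slack as an integral layer

For a map $v$ and a pair of inputs $(x,y)$, write $\Delta v=v(x)-v(y)$ and $\Delta x=x-y$. The *slack* of a 1-Lipschitz map $g$ is

$$
M_g(x,y)=|\Delta x|^2-|\Delta g|^2\ge0 .
$$

Consider a layer whose neurons are indexed by a measure space $\Omega$. Let its preactivation be $\varphi(x)-\psi(x)\in L^2(\Omega)$, where $\varphi(x),\psi(x)\ge0$ and $\varphi(x)\psi(x)=0$. The activation $|\cdot|$ then lowers squared distances by $-4\langle\Delta\varphi,\Delta\psi\rangle$. Every slack nearly has this form.

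**Theorem 1.** Let $J$ be a positive integer, $X$ a finite $2^{4-J}$-separated $(A,d)$-set, $g$ a 1-Lipschitz map on $X$, and $r\in\{1,\frac12,\frac14,\dots\}$.

- There are nonnegative maps $\varphi,\psi:X\to L^2(\Omega)$ with $\varphi(x)\psi(x)=0$, and vector-valued maps $e,e'$, such that
$$
M_g+|\Delta e|^2-|\Delta e'|^2=-4\langle\Delta\varphi,\Delta\psi\rangle, \tag{2}
$$
$$
\mathrm{Lip}(e)^2\le CJr^2,\qquad \mathrm{Lip}(\varphi)^2,\ \mathrm{Lip}(\psi)^2\le CJr^{-d/2}. \tag{3}
$$
The constant $C$ depends only on $A$ and $d$.
- The same holds with at most $3|X|^2$ neurons in place of $\Omega$.

Intuitively, resolving the data at scale $r$ reproduces the slack up to $r^2$, and the cost is the square root of the number of cells. The proof is in Appendix A.2.

## 3. Continuous Depth Lipschitz Networks

### 3.1 A path of hidden states

Let $\sigma$ be $|\cdot|$ or ReLU. Suppose that maps on a finite set $X$ satisfy

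$$
M_g+|\Delta e|^2-|\Delta e'|^2=|\Delta u|^2-|\Delta\sigma(u)|^2 . \tag{4}
$$

For $t\in[0,1]$ and a positive integer $\ell$, consider the hidden state

$$
\mathbf Z(t)=\Big(\sqrt{1-t}\,(x,e(x)),\ \sqrt t\,(g(x),e'(x)),\ u(x)/\sqrt\ell\Big). \tag{5}
$$

**Lemma 1.** A LipNet of depth $\ell$, budget one and activation $\sigma$ maps $(x,e(x),u(x)/\sqrt\ell)$ to $g(x)$ for every $x\in X$.

*Proof.* Apply $\sigma$ to the last block of $\mathbf Z(t)$. On the other blocks, a large bias makes $\sigma$ act as the identity. By (4), the resulting points have the same pairwise distances as the points $\mathbf Z(t+1/\ell)$. Two such finite configurations differ by an affine isometry, which we take as the next affine map. After $\ell$ steps, project $\mathbf Z(1)$ onto $g$. $\square$

### 3.2 From the path to a LipNet

Lemma 1 needs the auxiliary input $(e,u/\sqrt\ell)$. This is itself a Lipschitz map with a small constant, so the same construction can produce it. Iterating gives the upper bound.

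**Theorem 2.** Let $K$ be an $(A,d)$-set, $f:K\to\mathbb R^q$ a 1-Lipschitz map, and $\eta,\varepsilon\in(0,\frac12]$. Put $m=1$ for the activation $|\cdot|$ and $m=2$ for ReLU. There is a LipNet with this activation, budget $1+\eta$, error at most $\varepsilon$ and depth at most

$$
C\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\eta)}\right\rceil\left(\frac{\log(1/\varepsilon)}{\eta}\right)^{m(1+d/4)} .
$$

The constant $C$ depends only on $A$ and $d$, and not on $p$ or $q$.

The proof is in Appendix A.3.

## 4. The Optimal Depth

### 4.1 Matching lower bounds

**Theorem 3.** Let $d$ be a positive integer.

- Let $0<\gamma<1+d/4$. There are $A$ and $p$ such that, for every sufficiently small $\eta$, some finite $(A,d)$-set $K\subset\mathbb R^p$ and some 1-Lipschitz $f:K\to\mathbb R^p$ have the following property. Every LipNet with budget $1+\eta$ and error at most $\eta^2$ has depth at least $\eta^{-\gamma}$. If it is monotone, its depth is at least $\eta^{-2\gamma}$.
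- Let $0<\gamma<\frac12+d/4$. The same statement holds for budget one and every sufficiently small error $\varepsilon$, with the bounds $\varepsilon^{-\gamma}$ and $\varepsilon^{-2\gamma}$.

The proof is in Appendix A.4. Define the *optimal exponent* of an architecture as the infimum of the $\gamma$ such that, for each $A$, depth $O(\eta^{-\gamma})$ suffices for all $(A,d)$-sets and all 1-Lipschitz targets. At budget one, use $\varepsilon$ in place of $\eta$.

**Corollary 1.** For every positive integer $d$, the optimal exponents are as follows.

| Architecture | Budget $1+\eta$, error $\eta^2$ | Budget $1$, error $\varepsilon$ |
|---|---|---|
| MaxMin, spline, residual, or all LipNets | exactly $1+\frac d4$ | in $[\frac12+\frac d4,\ 1+\frac d4]$ |
| ReLU, or all monotone LipNets | exactly $2+\frac d2$ | in $[1+\frac d2,\ 2+\frac d2]$ |

*Proof.* Combine Theorems 2 and 3 with Remark 1. For the upper bounds at budget one, take $\eta=\varepsilon$ and $x_0\in K$. Replace $F$ by $f(x_0)+(F-f(x_0))/(1+\eta)$, whose error is at most $2\varepsilon$. $\square$

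### 4.2 Fixed targets

The hard targets in Theorem 3 depend on the accuracy. Exponents linear in the dimension also occur for a single target.

**Theorem 4.** The following bounds hold for all LipNets with budget one and sufficiently small error $\varepsilon$, with $c>0$ depending only on the dimension.

- For $d\ge6$, there is a scalar 1-Lipschitz function that takes only two values, on an $(A,d)$-set, and requires depth at least $c\,\varepsilon^{-(d-5)/4}$.
- For $p\ge17$, there is a 1-Lipschitz map $f:[0,1]^p\to\mathbb R^{p^2}$ that requires depth at least $c\,\varepsilon^{-(p/8-2)}$.

The first item shows that the coefficient $d/4$ already appears when certifying the margin between two classes. The proof is in Appendix A.5.

## 5. Conclusion

We obtained the optimal depth exponents for a nearly tight layerwise certificate. We also showed that monotone activations double the exponent.

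Two gaps remain. At budget exactly one, the additive constant is known only within the intervals of Corollary 1. On full-dimensional cubes with unrestricted output dimension, the exponent for general LipNets is only located between $p/8-2$ and $p/4+1$.

## Appendix A. Technical proofs

In the upper bounds, constants $C,c>0$ depend only on $A$ and $d$. In the lower bounds, they depend only on $d$ and the integer $n$ introduced below.

### A.1 Intermediate results

For a Hilbert-valued map, put $\|v\|_*^2=\sup|v|^2+\mathrm{Lip}(v)^2$. For a kernel $N$ on a product $S\times T$ of finite sets, put

$$
\|N\|_+=\inf\big\{\|\varphi\|_*\|\psi\|_*:\ N(x,y)=\langle\varphi(x),\psi(y)\rangle_{L^2(\Omega)},\ \varphi,\psi\ge0\big\},
$$

where $\Omega$ ranges over finite measure spaces. Balancing the two factors and taking direct sums shows that $\|\cdot\|_+$ is subadditive.

Let $S_r$ be a maximal $r$-separated subset of an $(A,d)$-set $S$. Normalize the functions $(2-|x-a|/r)_+$, for $a\in S_r$, to a partition of unity $\theta_a$. Each $\theta_a$ vanishes for $|x-a|\ge2r$. At most $C$ of them are nonzero at any point, and

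$$
\sum_a|\Delta\theta_a|\le C|\Delta x|/r .
$$

The interpolant $\mathcal Iv=\sum_a\theta_av(a)$ satisfies

$$
|\mathcal Iv-v|\le2r\,\mathrm{Lip}(v),\qquad \mathrm{Lip}(\mathcal Iv)\le C\,\mathrm{Lip}(v). \tag{6}
$$

The second bound follows from the first when $|\Delta x|\ge r$. Otherwise it follows from $\Delta\mathcal Iv=\sum_a\Delta\theta_a\,(v(a)-v(x))$.

**Lemma 2.** Let $S,T$ be finite $(A,d)$-sets and $r=2^{-k}$. Suppose the functions $f_b:S\to[0,\infty)$, for $b\in T_r$, satisfy $\|f_b\|_*\le L$ and $\|f_b-f_{b'}\|_*\le L|b-b'|$. Then

$$
\Big\|\sum_bf_b(x)\theta_b(y)\Big\|_+\le CLr^{-d/2}.
$$

*Proof.* Let $r_j=2^{-j}$, and let $\theta_{j,b}$ be the partition of unity on $T$ at scale $r_j$. Set $f_{k,b}=f_b$. For $j<k$ and $b\in T_{r_j}$, set

$$
f_{j,b}=\min\{f_a:\ a\in T_r,\ |a-b|\le6r_j\}.
$$

Let $N_j=\sum_bf_{j,b}(x)\theta_{j,b}(y)$. Then $\|N_0\|_+\le CL$, and

$$
N_j-N_{j-1}=\sum_{|b-b'|\le6r_j}(f_{j,b}-f_{j-1,b'})(x)\,(\theta_{j,b}\theta_{j-1,b'})(y).
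$$

In each term, the index set defining $f_{j,b}$ is contained in the one defining $f_{j-1,b'}$. The first factor is therefore nonnegative. Subtracting one fixed $f_a$ of these sets inside both minima shows that its $*$-norm is at most $CLr_j$.

There are at most $Cr_j^{-d}$ terms, so the vector of first factors has $*$-norm at most $CLr_j^{1-d/2}$. The vector of second factors has $*$-norm at most $C/r_j$. Hence $\|N_j-N_{j-1}\|_+\le CLr_j^{-d/2}$. Sum over $j$. $\square$

**Lemma 3.** Let $S,T,r$ be as in Lemma 2. Let $M(x,y)=\langle v(x),v'(y)\rangle\ge0$ on $S\times T$, with $\|v\|_*,\|v'\|_*\le1$. Then $\|M+12r^2\|_+\le Cr^{-d/2}$.

*Proof.* For $b\in T_r$, put

$$
c_b(x)=\max\{M(x,b)-M(x,y):\ y\in T,\ |y-b|\le2r\}.
$$

Then $0\le c_b\le M(\cdot,b)$, and both $\sup c_b$ and $\mathrm{Lip}(c_b)$ are at most $2r$. For $b\in T_r$ and $a\in S_r$, define

$$
f_b(x)=M(x,b)-\mathcal Ic_b(x)+4r^2,
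$$
$$
h_a(y)=\sum_b\theta_b(y)\,[M(a,y)-M(a,b)+c_b(a)].
$$

We have $f_b\ge0$ by (6), and $h_a\ge0$ by the definition of $c_b$. Expanding gives

$$
M+12r^2=\sum_bf_b(x)\theta_b(y)+\sum_a\theta_a(x)h_a(y)+\big[8r^2+\langle v-\mathcal Iv,\,v'-\mathcal Iv'\rangle\big]. \tag{7}
$$

For $b\ne b'$,

$$
\|f_b-f_{b'}\|_*\le|b-b'|+Cr\le C|b-b'| .
$$

With $w=M(a,\cdot)-M(a',\cdot)$, we have

$$
h_a-h_{a'}=w-\mathcal Iw+\sum_b(c_b(a)-c_b(a'))\theta_b .
$$

Here $\|w\|_*\le|a-a'|$ and $|c_b(a)-c_b(a')|\le2r|a-a'|$. So $\|h_a-h_{a'}\|_*\le C|a-a'|$. Also $\|f_b\|_*,\|h_a\|_*\le C$. Lemma 2 therefore bounds the first two terms of (7).

The last term is $8r^2(1+\frac12\langle z,z'\rangle)$, where $z=(v-\mathcal Iv)/2r$ and $z'=(v'-\mathcal Iv')/2r$. These maps take values in the unit ball and are $C/r$-Lipschitz. Define

$$
E(z)=\bigoplus_{j\ge1}\frac{z^{\otimes j}}{\sqrt{j2^j}},\qquad E'(z')=\bigoplus_{j\ge1}\frac{(-1)^{j-1}z'^{\otimes j}}{\sqrt{j2^j}} .
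$$

Both maps are $\sqrt2$-Lipschitz from the unit ball into the unit ball, and

$$
\langle E(z),E'(z')\rangle=\log\big(1+\tfrac12\langle z,z'\rangle\big).
$$

Let $\omega$ be a standard Gaussian vector in the span of the finitely many values of $E$ and $E'$ that occur. The nonnegative functions $\Theta(w)=\exp(\langle\omega,w\rangle-|w|^2/2)$ satisfy $\mathbb E\,\Theta(w)\Theta(w')=e^{\langle w,w'\rangle}$. In particular, $\Theta$ is bounded and Lipschitz from the unit ball into $L^2$, with absolute constants. The maps $\sqrt8\,r\,\Theta(E(z))$ and $\sqrt8\,r\,\Theta(E'(z'))$ factor the last term of (7), and their $*$-norms are at most $C$. $\square$

The next two lemmas serve the lower bounds. Fix $n\ge1$ and $0<\delta\le1$, and put

$$
Q=[0,1]^n\times[0,n+2],\qquad \lambda=(16\delta)^{n/2}.
$$

For *labels* $\xi=(a,s)$ and $\zeta=(b,s')$ in $Q$, let

$$
t(\xi,\zeta)=s'-s-\langle a,b\rangle .
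$$

For $h\in\{0,\delta\}$, let $\mathbb E_h$ denote expectation when $(a,s,b)$ is uniform on $[0,1]^{2n+1}$ and $s'$ is determined by $t=h$. Write $\|\cdot\|_2$ for the norm of $L^2(Q)$.

**Lemma 4.** For all nonnegative $\varphi,\psi\in L^2(Q)$,

$$
\mathbb E_\delta\,\varphi(\xi)\psi(\zeta)\le n\,\mathbb E_0\,\varphi(\xi)\psi(\zeta)+\lambda\|\varphi\|_2\|\psi\|_2 .
$$

*Proof.* Extend $\psi$ by zero to $[0,1]^n\times\mathbb R$. On this space, define the commuting positive operators

$$
S\psi(a,s)=\psi(a,s+\delta),
$$
$$
T_i\psi(a,s)=\int_0^1\psi(a_1,\dots,a_{i-1},b,a_{i+1},\dots,a_n,\ s+a_ib)\,db,
$$

and put $T=T_n\cdots T_1$.

Take the Fourier transform in $s$. At frequency $\omega$, the operator $T_i$ has kernel $e^{\mathrm i\omega a_ib}$, so by Plancherel its norm is at most $\sqrt{2\pi/|\omega|}$. Since $|1-e^{-\mathrm i\omega\delta}|\le\sqrt{2|\omega|\delta}$, we get

$$
\|(I-S^{-1})T_i\|\le4\sqrt\delta .
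$$

Set $\psi_0=S\psi$ and $\psi_i=((I-S^{-1})T_i\psi_{i-1})_+$. The $L^2$ norm of $\psi_n$ is at most $\lambda\|\psi\|_2$. Moreover,

$$
0\le\psi_i\le T_i\psi_{i-1}\le S^{-1}T_i\psi_{i-1}+\psi_i .
$$

The middle inequality gives $\psi_{i-1}\le T_{i-1}\cdots T_1S\psi$. Applying $T_n\cdots T_{i+1}$ to the last inequality then gives

$$
T_n\cdots T_i\psi_{i-1}\le T\psi+T_n\cdots T_{i+1}\psi_i .
$$

Summing over $i$ yields $TS\psi\le nT\psi+\psi_n$. Multiply by $\varphi$ and integrate over $[0,1]^{n+1}$. $\square$

Now suppose that bounded measurable families of inputs $x(\xi,\tau)$ and $y(\zeta,\tau)$ are given, with $\tau=\pm1$. Fix one neuron, with preactivation $u$ and activation $\sigma$. Its *loss* on a pair of inputs is

$$
D=(\Delta u)^2-(\Delta\sigma(u))^2\ge0 .
$$

Put

$$
D^=(\xi,\zeta)=\sum_{\tau=\pm1}D(x(\xi,\tau),y(\zeta,\tau)),\qquad
D^\times(\xi,\zeta)=\sum_{\tau=\pm1}D(x(\xi,\tau),y(\zeta,-\tau)).
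$$

Let $I(\xi)$ be the interval with endpoints $u(x(\xi,\pm1))$.

If inputs are also given for $\tau=\pm7$, let $G(\xi)$ be the sum of $D$ over the six pairs among the four points $x(\xi,\tau)$. Put also

$$
V(\xi)=\sum_{\tau=\pm1}\big[u(x(\xi,7\tau))-4u(x(\xi,\tau))+3u(x(\xi,-\tau))\big]^2 .
$$

This vanishes when $u$ is affine in $\tau$. Define $I',G',V'$ in the same way from the points $y$.

**Lemma 5.** Every neuron satisfies

$$
\mathbb E_\delta D^=\le\mathbb E_\delta D^\times+n\,\mathbb E_0(D^=+D^\times)+8\lambda\,\big\||I|\big\|_2\,\big\||I'|\big\|_2 . \tag{8}
$$

If the inputs with $\tau=\pm7$ are given, there are nonnegative functions $w_\pm,w'_\pm$ with $w_\pm^2\le V+G$ and $w_\pm'^2\le V'+G'$ such that

$$
\begin{aligned}
\mathbb E_\delta D^=\le{}&\mathbb E_\delta(3D^\times+2G+2G')+n\,\mathbb E_0(D^=+D^\times)\\
&+4\lambda\big(\|w_+\|_2\|w'_-\|_2+\|w_-\|_2\|w'_+\|_2\big).
\end{aligned} \tag{9}
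$$

If $\sigma$ is nondecreasing, then also $w_-^2\le G$ and $w_-'^2\le G'$.

*Proof.* Let $\nu_\pm$ be the measures on $\mathbb R$ with densities $(1\pm\sigma')/2$. A pair whose preactivations span an interval $H$ has loss $4\nu_+(H)\nu_-(H)$. Expanding the squares gives

$$
|D^=-D^\times|=4\nu_+(I)\nu_-(I')+4\nu_-(I)\nu_+(I'). \tag{10}
$$

Apply Lemma 4 to both products, and bound (10) by $D^=+D^\times$ under $\mathbb E_0$. This proves (8).

For (9), let $H$ be the convex hull of the four values $u(x(\xi,\tau))$. Call the parts of $H$ to the left and right of $I$ its two *sides*. Set $w_\pm=0$ if both sides have $\nu_\pm$-measure at least $\nu_\pm(I)$. Otherwise set $w_\pm=\nu_\pm(I)$. Define $w'_\pm$ likewise.

We first bound $w_\pm$. If $V\ge|I|^2$, then $w_\pm^2\le V$. Otherwise both sides have length at least $2|I|$. If in addition $w_+>0$, one side has $\nu_+$-measure less than $|I|$, and hence $\nu_-$-measure at least $|I|$. Then

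$$
G\ge4\nu_+(H)\nu_-(H)\ge4w_+^2 .
$$

The argument for $w_-$ is the same. If $\sigma$ is nondecreasing, then $\nu_-\le\nu_+$, so $w_-^2\le\nu_+(I)\nu_-(I)\le G$.

Next suppose that $w_+\ne\nu_+(I)$, so that both sides have $\nu_+$-measure at least $\nu_+(I)$. We claim that

$$
4\nu_+(I)\nu_-(I')\le G+D^\times .
$$

The part $I'\cap H$ contributes at most $G$. If $I'$ extends to the right of $H$, its right endpoint is $u(y(\zeta,\tau))$ for some $\tau$. The interval from $u(x(\xi,-\tau))$ to this endpoint contains the right side of $H$ and the part of $I'$ to the right of $H$. That part therefore contributes at most the corresponding term of $D^\times$. The left part is treated in the same way. If both parts are present, they use different terms of $D^\times$. This proves the claim.

By symmetry, each product in (10) either equals $4w_\pm w'_\mp$ or is at most $D^\times+G+G'$. Hence

$$
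D^=\le3D^\times+2G+2G'+4(w_+w'_-+w_-w'_+).
$$

By (10), the last term is at most $D^=+D^\times$. Applying Lemma 4 to it proves (9). $\square$

### A.2 Proof of Theorem 1

Let $\rho_j=2^{-j}$, let $\theta_{j,a}$ be the partition of unity on $X$ at that scale, and put

$$
P_j(x,y)=\sum_{|a-b|\le12\rho_j}\theta_{j,a}(x)\theta_{j,b}(y).
$$

This kernel equals one for $|\Delta x|\le8\rho_j$ and zero for $|\Delta x|\ge16\rho_j$. Thus $P_0=1$, $P_J=\mathbf 1_{x=y}$ and $P_{j-1}P_j=P_j$. Consequently,

$$
\mathbf 1_{x\ne y}=\sum_{j=1}^JP_{j-1}(1-P_j)=\sum_{j=1}^J\sum_{\iota\in\mathcal J_j}\chi_\iota(x)\chi'_\iota(y).
$$

Here $\chi_\iota=\theta_{j-1,a'}\theta_{j,a}$ and $\chi'_\iota=\theta_{j-1,b'}\theta_{j,b}$, where $|a'-b'|\le24\rho_j$ and $|a-b|>12\rho_j$. We discard terms that vanish identically.

The two factors take values in $[0,1]$ and are $C/\rho_j$-Lipschitz. Their supports $S_\iota,T_\iota$ are disjoint, and their union has diameter at most $C\rho_j$. At each scale, a point belongs to at most $C$ supports.

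Translate $x$ and $g$ so that both vanish at one point of $S_\iota$, and divide both by $C\rho_j$. With $h(x)=|x|^2-|g(x)|^2$, the rescaled slack is

$$
\big\langle(h(x),1,x,g(x)),\ (1,h(y),-2y,2g(y))\big\rangle .
$$

Both factors have bounded $*$-norm. Apply Lemma 3 and undo the scaling. We obtain

$$
M_g+C_0r^2\rho_j^2=\langle\varphi_\iota(x),\psi_\iota(y)\rangle\quad\text{on }S_\iota\times T_\iota .
$$

The maps $\varphi_\iota,\psi_\iota$ are nonnegative, bounded by $C\rho_jr^{-d/4}$ and $Cr^{-d/4}$-Lipschitz. Extended by zero, $\chi_\iota\varphi_\iota$ and $\chi'_\iota\psi_\iota$ are therefore $Cr^{-d/4}$-Lipschitz on $X$. Take direct sums over $j$ and $\iota$:

$$
\varphi=\bigoplus\chi_\iota\varphi_\iota,\quad \psi=\bigoplus\chi'_\iota\psi_\iota,\quad
w=\bigoplus\sqrt{C_0}\,r\rho_j\chi_\iota,\quad w'=\bigoplus\sqrt{C_0}\,r\rho_j\chi'_\iota .
$$

A pair of points meets at most $CJ$ blocks. So the squared Lipschitz constants are at most $CJr^{-d/2}$ for $\varphi,\psi$, and at most $CJr^2$ for $w,w'$. Disjointness of the supports gives $\varphi(x)\psi(x)=0$.

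By construction, $\langle\varphi(x),\psi(y)\rangle=M_g+\langle w(x),w'(y)\rangle$. It follows that

$$
-\langle\Delta\varphi,\Delta\psi\rangle=2M_g-\langle\Delta w,\Delta w'\rangle .
$$

Take $e=(w-w')/\sqrt8$ and $e'=(w+w')/\sqrt8$, and divide $\varphi,\psi$ by $\sqrt8$. This gives (2) and (3).

For the second item we use Tchakaloff's theorem (Bayer and Teichmann, 2006). It states that the integral of an integrable $\mathbb R^N$-valued function against a finite positive measure is a nonnegative combination of at most $N$ of its values. Apply it to $((\Delta\varphi)^2,(\Delta\psi)^2,\Delta\varphi\Delta\psi)_{x,y\in X}$, and absorb the square roots of the weights into $\varphi$ and $\psi$. $\square$

### A.3 Proof of Theorem 2

Let $X$ be a maximal $\varepsilon/6$-separated subset of $K$, and let $J=\lceil\log_2(96/\varepsilon)\rceil$. For a 1-Lipschitz map $g$ on $X$, apply Theorem 1 with $r^2$ of order $\eta/J$. We can arrange that

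$$
\mathrm{Lip}(e)^2\le\eta/14,\qquad \mathrm{Lip}(\varphi)^2,\ \mathrm{Lip}(\psi)^2\le\Lambda:=CJ(J/\eta)^{d/4},\qquad \Lambda\ge1 .
$$

For $\sigma=|\cdot|$, identity (4) holds with $u=\varphi-\psi$, and $\mathrm{Lip}(u)^2\le4\Lambda$.

For ReLU, take $u=\varphi/\kappa-2\kappa\psi$ with $\kappa^2=\eta/(14\Lambda)$. Then

$$
|\Delta u|^2-|\Delta\sigma(u)|^2=-4\langle\Delta\varphi,\Delta\psi\rangle+4\kappa^2|\Delta\psi|^2 .
$$

So (4) holds after replacing $e$ by $(e,2\kappa\psi)$. Now $\mathrm{Lip}(e)^2\le5\eta/14$ and $\mathrm{Lip}(u)^2\le126\Lambda^2/\eta$.

In both cases put $\ell=\lceil(14\Lambda/\eta)^m\rceil$. The map $g^+=\eta^{-1/2}(e,u/\sqrt\ell)$ is 1-Lipschitz. Lemma 1 provides a block of depth $\ell$ that sends $(x,\sqrt\eta\,g^+(x))$ to $g(x)$ on $X$.

Set $g_0=f|_X$ and $g_{i+1}=g_i^+$. After scaling its biases, block $i$ sends

$$
\big(\eta^{i/2}x,\ \eta^{(i+1)/2}g_{i+1}(x)\big)\ \longmapsto\ \eta^{i/2}g_i(x).
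$$

Let $k=\lceil2\log(2/\varepsilon)/\log(1/\eta)\rceil$. Lift $x$ to $(\eta^{i/2}x)_{0\le i<k}$. This linear map has norm at most $(1-\eta)^{-1/2}\le1+\eta$. Run blocks $k-1,\dots,0$ in this order, and carry the unused copies of $x$ through with large biases.

Given the auxiliary input $\eta^{k/2}g_k(x)$, the output would be exactly $f(x)$. Supply instead the constant $\eta^{k/2}g_k(x_0)$, for some $x_0\in X$. All blocks are nonexpansive, so the error on $X$ is at most $\eta^{k/2}\le\varepsilon/2$. The error on $K$ is at most $\varepsilon/2+(2+\eta)\varepsilon/6\le\varepsilon$.

By positive homogeneity, the norm of the lift can be moved to $P$. The depth is $k\ell$, which satisfies the stated bound. $\square$

### A.4 Proof of Theorem 3

**Total loss of a LipNet.** Consider a LipNet with budget $B=1+\eta$, where $\eta\ge0$, and error at most $\varepsilon$. Regard $P/B$ as layer $\ell+1$, with the identity activation. Add to each layer neurons with preactivation $(I-W_i^\top W_i)^{1/2}Z_{i-1}$ and activation zero. This preserves monotonicity.

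The enlarged preactivation $U_i$ satisfies $|\Delta U_i|=|\Delta Z_{i-1}|$. Hence the losses of all neurons telescope to

$$
\mathcal L=|\Delta x|^2-B^{-2}|\Delta F|^2,\qquad\text{and}\qquad |\Delta x|^2-\mathcal L\le|\Delta U_i|^2\le|\Delta x|^2 . \tag{11}
$$

Since $|\Delta F-\Delta f|\le2\varepsilon$ and $1-2\eta\le B^{-2}\le1$,

$$
M_f-4\varepsilon|\Delta x|-4\varepsilon^2\le\mathcal L\le M_f+2\eta|\Delta x|^2+4\varepsilon|\Delta x| . \tag{12}
$$

**The target.** Define

$$
\Phi(\xi,\tau)=(1,\tau)\otimes(1,s,a)^{\otimes2},\qquad \Psi(\zeta,\tau')=(1,\tau')\otimes(s',-1,-b)^{\otimes2}.
$$

Then $\langle\Phi,\Psi\rangle=(1+\tau\tau')\,t(\xi,\zeta)^2$.

Round labels by $\xi\mapsto\bar\xi$ to a grid in $Q$ with at most $C\delta^{-(n+1)}$ points, chosen so that $t$ changes by at most $\delta/(10\sqrt n)$. Put $r=c_1\delta^{(n+1)/d}$. For small $c_1$, there is an injection $\pi$ from this grid into $r\mathbb Z^d\cap[0,1/(2\sqrt d)]^d$.

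Let $h(\pm1)=0$ and $h(\pm7)=C_1r^2$. The set $K$ and the target $f$ are given by

$$
\begin{aligned}
x(\xi,\tau)&=\big(\pi(\bar\xi),\ r\Phi(\bar\xi,\tau),\ -h(\tau)\big), & f(x)&=\big(\pi(\bar\xi),\ r\Phi(\bar\xi,\tau),\ h(\tau)\big),\\
y(\zeta,\tau')&=\big(\pi(\bar\zeta),\ -r\Psi(\bar\zeta,\tau'),\ \tfrac12+h(\tau')\big), & f(y)&=\big(\pi(\bar\zeta),\ r\Psi(\bar\zeta,\tau'),\ \tfrac12-h(\tau')\big).
\end{aligned}
$$

The map $f$ is an isometry on each of the two families. Across them,

$$
M_f=4r^2(1+\tau\tau')\,t(\bar\xi,\bar\zeta)^2+2h(\tau)+2h(\tau'). \tag{13}
$$

This is nonnegative for large $C_1$, so $f$ is 1-Lipschitz.

For small $\delta$, the set $K$ has diameter at most one. It lies within $Cr$ of two parallel copies of $r\mathbb Z^d$, with at most four points for each lattice point. It is therefore an $(A,d)$-set. Both $A$ and the ambient dimension depend only on $n$ and $d$.

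**Summing over neurons.** Two points of the same family with the same label are within distance $Cr$. By (12), their total loss is at most $C(\eta r^2+\varepsilon r)$. Put

$$
\beta=r^4+\eta r^2+\varepsilon r .
$$

For every label,

$$
\sum_{\text{all neurons}}G\le C(\eta r^2+\varepsilon r),\qquad \sum_{\text{one layer}}V\le C\beta, \tag{14}
$$

and the same holds for $G'$ and $V'$.

To prove the second bound, recall that $|\sum_jc_jz_j|^2=-\frac12\sum_{j,k}c_jc_k|z_j-z_k|^2$ when $\sum_jc_j=0$. By (11), the sum of $V$ over a layer differs by at most $C\beta$ from the same expression evaluated on the inputs. The inputs are affine in $\tau$ except in their last coordinate, so that expression equals $2C_1^2r^4$.

Now sum (9) over all neurons, using (12)–(14). Up to an error $C(\eta+\varepsilon)$:

- the left side is at least $16r^2(0.9\,\delta)^2\ge12r^2\delta^2$;
- the terms with $D^\times$, $G$ and $G'$ vanish;
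- the term $n\,\mathbb E_0D^=$ is at most $16r^2\delta^2/100$.

Hence, if $\eta+\varepsilon\le c_2r^2\delta^2$ with $c_2$ small,

$$
c\,r^2\delta^{2-n/2}\le\sum_{\text{all neurons}}\big(\|w_+\|_2\|w'_-\|_2+\|w_-\|_2\|w'_+\|_2\big).
$$

By Lemma 5, (14) and Cauchy–Schwarz, the right side is at most $C(\ell+1)\beta$. For a monotone LipNet, the squares of $w_-$ and $w'_-$ sum to at most $C\beta$ over the whole network. The right side is then at most $C\sqrt{\ell+1}\,\beta$. With $m=1$ in general and $m=2$ in the monotone case, we conclude that

$$
(\ell+1)^{1/m}\ge c\,r^2\delta^{2-n/2}/\beta . \tag{15}
$$

**Choice of parameters.** For the first item, take $\varepsilon=\eta^2$ and choose $\delta$ so that $2\eta=c_2r^2\delta^2$. Then $\beta\le Cr^4$. The right side of (15) is at least $c\,\eta^{-\gamma_n}$, where

$$
\gamma_n=\frac{n/2-2+2(n+1)/d}{2+2(n+1)/d}\ \longrightarrow\ 1+\frac d4\qquad(n\to\infty).
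$$

For the second item, take $\eta=0$ and choose $\delta$ so that $\varepsilon=c_2r^2\delta^2$. Then $\beta\le Cr^3$. The right side of (15) is at least $c\,\varepsilon^{-\gamma_n}$, where now

$$
\gamma_n=\frac{n/2-2+(n+1)/d}{2+2(n+1)/d}\ \longrightarrow\ \frac12+\frac d4 .
$$

In each case, fix $n$ with $\gamma_n>\gamma$. $\square$

### A.5 Proof of Theorem 4

Use $\Phi$ and $\Psi$ without rounding, with $\tau,\tau'=\pm1$. Fix a small $\kappa>0$.

For the first item, let $n=d-1$ and

$$
x=\big(\kappa\Phi,\ \sqrt{1-\kappa^2|\Phi|^2},\ 0\big),\qquad y=\big(-\kappa\Psi,\ 0,\ \sqrt{1-\kappa^2|\Psi|^2}\big).
$$

Put $f(x)=0$ and $f(y)=\sqrt2$. The data form four bi-Lipschitz copies of $Q$, and hence an $(A,d)$-set after scaling.

For the second item, let $n=\lfloor(p-5)/2\rfloor$, $v=(\xi,\tau)$ and $v'=(\zeta,\tau')$. In $\mathbb R^{2n+5}$, take $x=(v,0,0)$ and $y=(0,v',\sqrt2)$. Put

$$
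f(x)=\big(\kappa\Phi,\ \sqrt{1+|v|^2-\kappa^2|\Phi|^2},\ 0\big),\qquad
f(y)=\big(\kappa\Psi,\ 0,\ \sqrt{1+|v'|^2-\kappa^2|\Psi|^2}\big).
$$

At $\kappa=0$, the derivatives of these maps have norm strictly below one on the compact convex set $Q\times[-1,1]$. So both maps are 1-Lipschitz for small $\kappa$. The output dimension is $2(n+2)^2+2\le p^2$.

In both examples, the slack across the two families is

$$
M_f=2\kappa^2(1+\tau\tau')\,t(\xi,\zeta)^2\ge0,
$$

so $f$ is 1-Lipschitz. Sum (8) over all neurons and use (12) with $\eta=0$. By (11), the sums of $|I|^2$ and $|I'|^2$ over one layer are bounded by a constant. This gives

$$
\delta^2\le C\varepsilon+C(\ell+1)\delta^{n/2}.
$$

Choosing $\delta^2=2C\varepsilon$ yields $\ell+1\ge c\,\varepsilon^{-(n/4-1)}$. The exponent equals $(d-5)/4$ in the first example and exceeds $p/8-2$ in the second.

Scaling inputs and outputs by a common factor changes only $c$. In the second example, place the data inside $[0,1]^p$. Then extend $f$ by Kirszbraun's theorem, which states that a 1-Lipschitz map between subsets of Euclidean spaces has a 1-Lipschitz extension to the whole space. $\square$

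## Appendix B. Nomenclature

| Symbol | Meaning |
|---|---|
| LipNet | Layerwise constrained NN (1) |
| $\ell$, $B$ | Depth and budget |
| $p,q,d$ | Input, output and intrinsic dimensions |
| $\eta$, $\varepsilon$ | Excess budget and uniform error |
| $M_g$ | Slack of the map $g$ |
| $D$, $\mathcal L$ | Loss of squared distance in one neuron and in the whole NN |
| $\tilde O$ | Order of growth up to logarithmic factors |
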